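# On the memory needed for asymptotic duality with conic duals in polynomial optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

A primal-dual method may update its Lagrangian at every iteration. We ask how many real numbers the update must carry if the dual values are to converge for every polynomial objective of degree at most $d$ in $n$ variables. We assume that each dual is a semidefinite program, possibly with exponential and power cones, in which the objective enters affinely. It must satisfy weak duality up to a constant and depend tamely, for instance semialgebraically, on the stored numbers. Its size and the update rule are unrestricted.

On the nonnegative orthant, for fixed $d\ge4$, the number needed has order $n^d$, which is the order of the number of coefficients of the objective. On a fixed closed semialgebraic set of dimension $\nu\ge3$ at infinity, it has order $d^\nu$, even if tame convex constraints of any fixed dimension are allowed. Below our lower bounds, every dual is infeasible for some coercive objective with a unique minimizer.

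**Contents**

1. Introduction
2. Definitions, assumptions and basic facts
3. Problems of fixed degree
4. Problems with a fixed constraint set
5. Conclusions

## 1 Introduction

Let $X_0\subset\mathbb R^n$ be nonempty and closed, and let $\mathcal P_d$ be the space of real polynomials on $\mathbb R^n$ of degree at most $d$. For $f\in\mathcal P_d$, the primal problem (P) and its optimal value are

$$\text{minimize } f(x)\text{ over }x\in X_0,\qquad M_P(f):=\inf_{x\in X_0}f(x).$$

Burachik and Yang [5] and Burachik [4] attach a family of Lagrangians to a nonconvex problem, and give conditions under which the dual values tend to the primal value. One motivation in [4] is that the Lagrangian can then be updated dynamically with information from the current iterate. Polynomial optimization is proposed there as an application.

Evaluating the dual function in that theory is itself a global minimization. For polynomial problems, it is usually replaced by a conic certificate, such as a sum of squares. On compact basic semialgebraic sets this gives convergent duals without any dynamic update [12, 20]. On unbounded sets, the fixed weights $(1+\|x\|^2)^k$ can fail [13, Lemma 3.2]. Known remedies either perturb the objective, and no longer give lower bounds [13], or build the objective or its gradient into the constraints [11, 14, 21].

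A dynamic update could offer an intermediate route. The Lagrangian would depend on a few stored numbers, such as an iterate, multipliers, a penalty parameter and the matrix of [4, Remark 25]. We call these numbers *states*, and we determine how many are needed.

Our duals consist of a linear matrix inequality of any size and any number of convex constraints of dimension at most $w$. The objective enters affinely, weak duality holds up to a constant, and the dependence on the states is tame (Definitions 1 and 2). The value $w=3$ covers exponential and power cones. Within this class we prove the following.

First, fix $d\ge4$ and $w\le3$. On $\mathbb R^n_+$, at least $\lfloor n/(6d)\rfloor^d$ states are needed. On $\mathbb R^n$, with $d$ even, at least $\lfloor n/(6d)\rfloor^{d-2}$ are needed (Theorem 9). Thus, for large $n$, an iterate and an $n\times n$ matrix do not suffice for quartics on the orthant, however they are chosen.

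Second, fix $w$ and a closed semialgebraic set of dimension $\nu\ge3$ at infinity. Then the number of states needed is at least of order $d^\nu$ (Theorem 11).

Below these bounds, some objective with quadratic growth never receives a finite dual value. The orders $n^d$ and $d^\nu$ are attained by storing the objective, as far as it matters at infinity (Proposition 4). So, up to a constant factor, no summary of the objective is more economical than a copy of it. We also obtain bounds for denominators in Hilbert's 17th problem and for dual attainment, and an impossibility result for integer variables.

The closest earlier work is Scheiderer's proof that cones of nonnegative polynomials generally have no semidefinite representation [19], together with Fawzi's version of the argument [9]. We borrow their idea of expanding a matrix square root at a generic point. The square root construction is credited to Hanselka in [19]. Those results concern a single representation without parameters, and for $w=0$ with no states our argument is close to theirs. Reznick [15] excluded finite sets of denominators. Averkov [1] and Saunderson [17] obstruct products of small cones, but do not allow an additional matrix inequality of arbitrary size.

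The new ingredients here are families of objectives with many independent obstructions, which give the count of states, and a second rescaling, which removes the extra cones.

Section 2 sets up the model, the upper bound and the obstruction. Section 3 treats fixed degree, and Section 4 a fixed constraint set. Section 5 discusses the scope of the results.

## 2 Definitions, assumptions and basic facts

We call a set or map *tame* if it is definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$. This includes everything described by polynomials, $\exp$, $\log$ and quantifiers. We use the following facts [7, 8].

- Tame sets are closed under Boolean operations and projections, and tame families of nonempty sets have tame selections.
- The domain of a tame map is a finite union of analytic submanifolds on each of which the map is analytic. In particular, a tame set of less than full dimension is null, and a tame subset of $\mathbb R$ without interior is finite.
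- Tame maps do not increase dimension. A tame map from a set of dimension $t$ to $\mathbb R^p$ has a nonempty fibre of dimension at least $t-p$.

Standard facts on semialgebraic sets are taken from [2].

### 2.1 Dual schemes with memory

**Definition 1.** A *conic dual of width* $w\ge0$ is a set

$$F=\{y=(f,\gamma,\lambda)\in\mathcal P_d\times\mathbb R\times\mathbb R^N:\ A_0(y)\succeq0,\ \ A_i(y)\in K_i\ (i\ge1)\}$$

for which there is a *tolerance* $r\ge0$ such that

$$\gamma\le f(x)+r\qquad\text{for all }(f,\gamma,\lambda)\in F,\ x\in X_0.\tag{1}$$

Here $A_0$ is an affine map into the symmetric matrices of some order. The finitely many other $A_i$ are affine maps into $\mathbb R^w$, and the sets $K_i\subset\mathbb R^w$ are convex. For a given $f$, the dual problem is to maximize $\gamma$. Width zero means a semidefinite program.

**Definition 2.** A *scheme of width $w$ with $p$ states* assigns to each $k\in\mathbb N$ a set $\Theta_k\subset\mathbb R^p$ and conic duals $F_{k,\theta}$, $\theta\in\Theta_k$, of width $w$. For each $k$, the set $\{(\theta,y):\theta\in\Theta_k,\ y\in F_{k,\theta}\}$ must be tame. Put

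$$M_{D_k}(f):=\sup\{\gamma:\ (f,\gamma,\lambda)\in F_{k,\theta}\text{ for some }\theta\in\Theta_k\text{ and some }\lambda\}.$$

The objective $f$ is *lost* if $M_{D_k}(f)=-\infty$ for all $k$.

**Remark 3.** Consider Lagrangians $L_k(x,\lambda)=f(x)+\Phi_k(x,\lambda;\theta)$. Assumption $H_0(L_k)$ of [4] requires $\Phi_k\le r_k$ on $X_0$, with $r_k\downarrow0$. The triples satisfying $\gamma\le\inf_xL_k(x,\lambda)$ then obey (1). So does the subset on which a conic program certifies this inequality. This is the situation that Definition 1 models.

The supremum over $\theta$ bounds the value obtained by any update rule, even a rule that knows the solution of (P). Some regularity in $\theta$ is necessary, since one real number could otherwise encode all of $f$. Additional integer states are free in our lower bounds, because they can be absorbed into the index $k$.

### 2.2 When the objective is stored

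For an unbounded semialgebraic set $X_0$, its *dimension at infinity* is

$$\nu:=\min_R\ \dim Y_R,\qquad Y_R:=\{x\in X_0:\|x\|^2\ge R\}.$$

The following benchmark comes directly from classical certificates.

**Proposition 4.** *Let $X_0$ be closed and semialgebraic, and let $R\in\mathbb R$. There is a scheme of width zero, with zero tolerances and $\dim(\mathcal P_d|_{Y_R})$ states, such that*

$$\lim_kM_{D_k}(f)=M_P(f)\qquad\text{for all }f\in\mathcal P_d.$$

*If $R<0$ and $M_P(f)$ is finite, some dual attains $M_P(f)$. The number of states is at most $\binom{n+d}{d}$, and it is $O(d^{\dim Y_R})$ for fixed nonempty $Y_R$.*

**Proof:** Write $X_0$ as a finite union of basic closed sets. Cut each into an inner piece with $\|x\|^2\le R$ and an outer piece with $\|x\|^2\ge R$, and discard empty pieces. For a piece $B=\{g_1\ge0,\dots,g_s\ge0\}$, let $T(B)$ consist of the sums $\sum_{\alpha\in\{0,1\}^s}\sigma_\alpha g^\alpha$, with each $\sigma_\alpha$ a sum of squares. Let $T_k(B)$ be the part with $\deg\sigma_\alpha\le k^2$.

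Choose a subspace $\Theta\subset\mathcal P_d$ that restricts bijectively onto $\mathcal P_d|_{Y_R}$. For $\theta\in\Theta$, impose

$$
\begin{aligned}
&f-\gamma=\theta &&\text{on }Y_R,\\
&f-\gamma\in T_k(B)&&\text{for inner }B,\\
&u_B\in T_k(B),\quad u_B\theta-\theta^{2k}\in T_k(B)&&\text{for outer }B.
\end{aligned}
$$

For fixed $\theta$ these are semidefinite constraints. They imply $f\ge\gamma$ on $X_0$.

Now let $\gamma<M_P(f)$, and take $\theta$ from the first constraint. A polynomial positive on a compact $B$ belongs to $T(B)$ [20]. A polynomial $\theta$ nonnegative on any $B$ satisfies $u\theta-\theta^{2j}\in T(B)$ for some $u\in T(B)$ and some $j$ [22]. Multiplying the latter relation by $\theta^{2(k-j)}$ shows that the constraints are feasible for all large $k$. If $R<0$, there are no inner pieces and $\gamma=M_P(f)$ is allowed. The last estimate is the standard growth bound for the Hilbert function of the Zariski closure of $Y_R$. ♠

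### 2.3 An obstruction to asymptotic duality

A *system of width $w$* on an analytic manifold is a finite list $W=(W_0,W_1,\dots)$ of finite-dimensional spaces of analytic functions, with $\dim W_i\le w+1$ for $i\ge1$. Let $\mathcal C(W)$ be the cone of finite sums

$$\sum_ju_j^2+\sum_{i\ge1}v_i,\qquad u_j\in W_0,\quad v_i\in W_i,\quad v_i\ge0\text{ everywhere}.$$

Pulling back by an analytic map preserves such representations and the bound on the width.

**Lemma 5.** *Consider a scheme of width $w$ with $p$ states, an open box $\Omega\subset\mathbb R^t$, and a polynomial map $\xi\mapsto f_\xi$ from $\Omega$ to $\mathcal P_d$. Suppose that the set of $\xi$ for which $f_\xi$ is not lost has positive measure. Then there are a nonempty analytic submanifold $S\subset\Omega$ of codimension at most $p$, an analytic function $\beta$ on $S$, and a system $W$ of width $w$ on $S$, such that*

$$\big(\xi\mapsto f_\xi(x)+\beta(\xi)\big)\in\mathcal C(W)\qquad\text{for every }x\in X_0.\tag{2}$$

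*If all tolerances are zero and, for every $\xi$, some dual contains a triple $(f_\xi,0,\lambda)$, then we can take $\beta=0$.*

**Proof:** For each $k$, consider the tame set of pairs $(\theta,\xi)$ for which $F_{k,\theta}$ contains a triple $(f_\xi,\gamma,\lambda)$. For some $k$, its projection to $\Omega$ has positive measure. That set of pairs has dimension at least $t$, so its fibre over some $\theta$ is nonempty and has dimension at least $t-p$.

Fix $F:=F_{k,\theta}$, with tolerance $r$. On the fibre, make a tame selection $y(\xi)=(f_\xi,\gamma(\xi),\lambda(\xi))\in F$. The positive semidefinite square root $P(\xi):=A_0(y(\xi))^{1/2}$ is also tame. Choose a submanifold $S$ of the fibre, of maximal dimension, on which $y$ and $P$ are analytic. Put $\beta:=r-\gamma$. For the last assertion of the lemma, require $\gamma=0$ throughout this construction.

Let $W_0$ be spanned by $1$ and the entries of $P$. For $i\ge1$, let $W_i$ be spanned by $1$ and the coordinates of $A_i(y(\xi))$. We verify (2) by a cone factorization, as in [10].

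Let $K_0$ be the positive semidefinite cone, and take $y_0$ in the relative interior of $F$. For $i\ge0$, let $E_i$ be the face of $K_i$ with $A_i(y_0)$ in its relative interior. Then $A_i(F)\subset E_i$ [16, Theorems 18.1 and 18.2], so $F=\bigcap_iA_i^{-1}(E_i)$.

Fix $x\in X_0$. By (1), the affine function $\ell(f,\gamma,\lambda)=f(x)-\gamma+r$ is nonnegative on $F$. The relative interior condition allows us to apply Fenchel duality [16, Theorem 16.3]. It gives

$$\ell=\sum_{i\ge0}\ell_i\circ A_i,$$

where each $\ell_i$ is affine and nonnegative on $E_i$. For $i\ge1$, the function $\ell_i(A_i(y(\xi)))$ is a nonnegative element of $W_i$.

The face $E_0$ consists of the positive semidefinite matrices with range in a fixed subspace. Hence $\ell_0(Z)=c+\operatorname{tr}(VZ)$ on $E_0$, with $c\ge0$ and $V\succeq0$. The remaining term is therefore $c+\|V^{1/2}P(\xi)\|_{\mathrm F}^2$, a sum of squares from $W_0$. ♠

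Let $W$ be a system on an open ball of $\mathbb R^q$, or on all of $\mathbb R^q$. A function $\sigma:\mathbb R^q\to\mathbb R$ is a *rescaled limit of $\mathcal C(W)$ at $z_0$* if

$$\sigma(z)=\lim_j\sigma_j(z_0+\varepsilon_jz)\quad\text{for every }z,$$

for some $\sigma_j\in\mathcal C(W)$ and $\varepsilon_j\downarrow0$. Let $W_i^*$ be the span of the lowest-order homogeneous Taylor terms at $z_0$ of the elements of $W_i$. These are the least spaces of de Boor and Ron [3].

**Lemma 6.** *We have $\dim W_i^*=\dim W_i$. Every rescaled limit of $\mathcal C(W)$ at $z_0$ belongs to $\mathcal C(W^*)$, where $W^*$ is regarded as a system on $\mathbb R^q$.*

**Proof:** Fix $i$. Choose a basis $b_1,\dots,b_N$ of $W_i$ adapted to the filtration by order of vanishing at $z_0$, with orders $o_1,\dots,o_N$. Then

$$b^\varepsilon(z):=\big(\varepsilon^{-o_l}b_l(z_0+\varepsilon z)\big)_{l\le N}\longrightarrow b^0(z)\qquad(\varepsilon\downarrow0),$$

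and the entries of $b^0$ form a basis of $W_i^*$. Choose $N$ points at which the vectors $b^0(z)$ are linearly independent.

The $i$th summand of $\sigma_j(z_0+\varepsilon_jz)$ has the form $b^{\varepsilon_j}(z)^{\mathsf T}Q_jb^{\varepsilon_j}(z)$ with $Q_j\succeq0$ if $i=0$. Otherwise it has the form $c_j^{\mathsf T}b^{\varepsilon_j}(z)$. All summands are nonnegative and their sum converges, so each is bounded at the chosen points. Consequently $(Q_j)$ and $(c_j)$ are bounded. Pass to a subsequence along which they converge for every $i$. ♠

**Proposition 7.** *Let $W$ be a system of width $w$ on a ball about $0\in\mathbb R^q$. Let $H$ be a polynomial that is not a sum of squares and vanishes at $0$ to order greater than $w$. Then the functions*

$$z\mapsto H(a+sz),\qquad a\in\mathbb R^q,\ s>0,\tag{3}$$

*cannot all be rescaled limits of $\mathcal C(W)$ at $0$.*

**Proof:** Suppose that they are. By Lemma 6, they all lie in $\mathcal C(W^*)$, and $W^*$ consists of polynomials.

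We use the classical Wronskian argument. Let $b=(b_1,\dots,b_N)$ be a basis of a nonzero $W_i^*$ with $i\ge1$. Let $R_j$ be the span over $\mathbb R(z)$ of the vectors $\partial^\alpha b$, $|\alpha|\le j$. If $R_j=R_{j+1}$, then $R_j$ contains all derivatives of $b$. It then has dimension $N$, because these derivatives span $\mathbb R^N$ at each point. Thus the dimensions increase strictly until they reach $N$, and $\dim R_{N-1}=N$. Outside a proper algebraic set, every nonzero element of $W_i^*$ therefore vanishes to order at most $N-1\le w$.

Choose $z_0$ outside these exceptional sets. The functions $z\mapsto H(j(z-z_0))$ lie in $\mathcal C(W^*)$, so $H$ is a rescaled limit of $\mathcal C(W^*)$ at $z_0$. A second application of Lemma 6 gives $H=\sigma+v$, where $\sigma$ is a sum of squares of polynomials, $v\ge0$ and $\deg v\le w$. Since $0\le v\le H=O(\|z\|^{w+1})$ near $0$, we have $v=0$. This is a contradiction. ♠

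We use the forms

$$
\begin{aligned}
H_{\mathrm{CL}}(z)&=z_1^2z_2^2+z_2^2z_3^2+z_3^2z_1^2+z_4^4-4z_1z_2z_3z_4,\\
H_w(z)&=z_1^{2w+2}\,(z_1^4z_2^2+z_1^2z_2^4+z_3^6-3z_1^2z_2^2z_3^2).
\end{aligned}
$$

The Choi–Lam form $H_{\mathrm{CL}}$ and the Motzkin form in parentheses are nonnegative and are not sums of squares [6]. The same holds for $H_w$ and $H_w(z_1,z_2,1)$, because every square in a representation would be divisible by $z_1^{2w+2}$.

## 3 Problems of fixed degree

In this section $d\ge4$ and $m:=\lfloor n/(6d)\rfloor\ge1$. We consider two cases:

**(a)** $X_0=\mathbb R^n_+$ and $t:=m^d$;

**(b)** $X_0=\mathbb R^n$, $d$ is even, and $t:=m^{d-2}$.

For $v\in\mathbb R^6$ and $\eta\in\mathbb R^4$, define

$$\alpha(v):=(v_1-v_5,\dots,v_4-v_5),\qquad h_\eta(v):=v_6^{d-4}H_{\mathrm{CL}}(\alpha(v)+v_6\eta).$$

The form $h_\eta$ has degree $d$. It is nonnegative on $\mathbb R^6_+$, and on $\mathbb R^6$ if $d$ is even. The next lemma places $t$ independent copies of it inside one objective.

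**Lemma 8.** *There are linear maps $E_I:\mathbb R^6\to\mathbb R^n$, indexed by a set of size $t$, with $E_I(\mathbb R^6_+)\subset X_0$. There are also forms $g_\xi$ of degree $d$, depending polynomially on $\xi=(\xi_I)\in\Omega:=(-1,1)^{4t}$, such that*

$$g_\xi\ge0\text{ on }X_0,\qquad g_\xi\circ E_I=h_{\xi_I}\text{ for all }I.$$

**Proof:** Let $T_\eta$ be the symmetric $d$-linear form with $T_\eta(v,\dots,v)=h_\eta(v)$. Put $e=d$ in case (a) and $e=d-2$ in case (b). We use $e$ groups of $m$ blocks $x_{j,i}\in\mathbb R^6$, and ignore any remaining coordinates. For $I\in\{1,\dots,m\}^e$, let $E_Iv$ have $x_{j,I_j}=v$ for each $j$, and all other blocks zero.

Given $x$, let $J_j$ index a block of largest norm in group $j$. Let $\rho$ be the largest norm among all the other blocks, with $\rho=0$ if there are none. Implied constants below are uniform in $\xi\in\Omega$ and in normalized $x$.

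(a) Write $|u|$ for the sum of the coordinates of $u$, and put $y_j:=\sum_ix_{j,i}$. Define

$$G_\xi:=\sum_IT_{\xi_I}(x_{1,I_1},\dots,x_{d,I_d}),\qquad
\Pi:=\sum_{j,j'}\|y_j-y_{j'}\|^2+\sum_j\sum_{i\ne i'}|x_{j,i}|\,|x_{j,i'}|.$$

Then $G_\xi\circ E_I=h_{\xi_I}$ and $\Pi\circ E_I=0$.

Let $x\ge0$ and $|x|=1$. Let $v$ be the mean of the $y_j$, and put $\delta:=\max\|y_j-y_{j'}\|$. We have

$$G_\xi(x)=T_{\xi_J}(y_1,\dots,y_d)+O(\rho)=h_{\xi_J}(v)+O(\rho+\delta^2).$$

There is no term of first order in $\delta$, because $T_{\xi_J}$ is symmetric and $\sum_j(y_j-v)=0$.

Clearly $\delta^2\le\Pi$. If $\delta$ is below a small constant, the largest block of every group is bounded away from zero, so $\rho=O(\Pi)$. Otherwise $\Pi$ is bounded away from zero, with the same conclusion. Since $h_{\xi_J}(v)\ge0$, we may take $g_\xi:=G_\xi+C|x|^{d-2}\Pi$ with $C$ large.

(b) Work in the vector space on which all the sums $\sum_ix_{j,i}$ have a common value $v$. Its dimension is at most $n$, so we may identify it with a coordinate subspace of $\mathbb R^n$. Consider the polynomial of degree $d$

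$$\varphi(u):=u_1\cdots u_e\Big(1+\sum_{j=1}^e(1-u_j)(2u_j-1)\Big).$$

On $\{0,1\}^e$ it equals $1$ at $(1,\dots,1)$ and $0$ elsewhere. Its gradient vanishes at all these points. At $(1,\dots,1)$ this follows by differentiation, and at the other points at least two factors vanish.

Homogenize $\varphi$ with a variable $u_0$. For each $I$, replace every monomial $u_0^{a_0}\cdots u_e^{a_e}$ by the value of $T_{\xi_I}$ on $a_0$ copies of $v$ and $a_j$ copies of $x_{j,I_j}$, $1\le j\le e$. Call the resulting form $G_I$, and put $G_\xi:=\sum_IG_I$.

Let $\|x\|=1$. We have $x_{j,I_j}=b_jv+O(\rho)$, where $b_j=1$ if $I_j=J_j$ and $b_j=0$ otherwise. Since $\nabla\varphi(b)=0$, symmetry and multilinearity give $G_I(x)=\varphi(b)h_{\xi_I}(v)+O(\rho^2)$. Therefore

$$G_\xi(x)=h_{\xi_J}(v)+O(\rho^2).$$

In particular, $G_\xi\circ E_I=h_{\xi_I}$.

Put $\Pi:=\sum_j\sum_{i\ne i'}\|x_{j,i}\|^2\|x_{j,i'}\|^2$, which vanishes on the range of each $E_I$. If $\rho$ is below a small constant, then $v$ and all the largest blocks are bounded away from zero, so $\rho^2=O(\Pi)$. Otherwise the same estimate follows from $\Pi\ge\rho^4$. Take $g_\xi:=G_\xi+C\|x\|^{d-4}\Pi$ with $C$ large. ♠

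**Theorem 9.** *In case (a) or (b), every scheme of width at most $3$ with $p<t$ states loses some $f\in\mathcal P_d$ such that*

$$f(0)=0,\qquad f(x)\ge\|x\|^2\quad\text{for all }x\in X_0.$$

**Proof:** We show that $f_\xi:=g_\xi+\|x\|^2$ is lost for almost every $\xi\in\Omega$. Otherwise, take $S$, $\beta$ and $W$ from Lemma 5, and fix $\xi^0\in S$.

For some $I$, the tangent space of $S$ at $\xi^0$ projects onto the whole $I$th factor $\mathbb R^4$. If this failed, each factor would supply a nonzero linear form vanishing on the tangent space. These $t$ forms would be independent, although the codimension is at most $p<t$.

Fix such an $I$ and put $\eta:=\xi^0_I$. There is an analytic map $z\mapsto\xi(z)\in S$, defined on a ball about $0\in\mathbb R^4$, with $\xi(z)_I=\eta+z$. Pull $W$ back to this ball.

Let $a\in\mathbb R^4$ and $s>0$. For $\varepsilon>0$, choose $v\in\mathbb R^6_+$ with

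$$v_6=s/\varepsilon,\qquad\alpha(v)=a-v_6\eta.$$

For $R>0$, the point $x:=RE_Iv$ belongs to $X_0$, and

$$\frac{f_{\xi(\varepsilon z)}(x)+\beta(\xi(\varepsilon z))}{R^dv_6^{d-4}}
=H_{\mathrm{CL}}(a+sz)+\frac{R^2\|E_Iv\|^2+\beta(\xi(\varepsilon z))}{R^dv_6^{d-4}}.$$

Let $\varepsilon\downarrow0$, with $R=R(\varepsilon)$ growing fast enough. The last term tends to zero for every $z$. By (2), all the functions (3) with $H=H_{\mathrm{CL}}$ are rescaled limits at $0$. As $H_{\mathrm{CL}}$ vanishes to order $4$, this contradicts Proposition 7. ♠

Together with Proposition 4, the theorem shows that the least number of states giving convergence on $\mathbb R^n_+$ is $\Theta(n^d)$, for each fixed $d\ge4$ and $w\le3$.

## 4 Problems with a fixed constraint set

We now fix $X_0$, allow any width, and let the degree grow. The first step is to widen a possibly thin part of $X_0$ into a cone.

**Lemma 10.** *Let $X_0$ be semialgebraic, with dimension $\nu\ge1$ at infinity. There are a polynomial map $\pi:\mathbb R^n\to\mathbb R^\nu$ and $\tau_0>0$ such that*

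$$\pi(X_0)\supset\{(\omega,1)/\tau:\ \omega\in[-1,1]^{\nu-1},\ 0<\tau<\tau_0\}.$$

**Proof:** Choose $R$ with $\dim Y_R=\nu$. Noether normalization gives a linear map $\ell:\mathbb R^n\to\mathbb R^\nu$ such that, on $Y_R$, every coordinate satisfies a monic equation with coefficients polynomial in $\ell(x)$. Thus $\ell|_{Y_R}$ has finite fibres, and bounded sets have bounded preimages. It follows that $\ell(Y_R)$ has dimension $\nu$ outside every ball. Its interior $O$ is therefore unbounded.

By curve selection, after permuting coordinates and changing a sign, $O$ contains a semialgebraic curve $(c_1(s),\dots,c_{\nu-1}(s),s)$ for large $s$. Eventually $P_i(c_i(s),s)=0$ for an irreducible polynomial $P_i$, and $c_i(s)$ is a simple root of $P_i(\cdot,s)$.

Choose a semialgebraic function $\delta(s)>0$ small enough that

$$\prod_i\,[c_i(s)-\delta(s),\,c_i(s)+\delta(s)]\times\{s\}\subset O,$$

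and that the $i$th interval contains no other root of $P_i(\cdot,s)$. At its endpoints, $P_i(\cdot,s)$ has opposite signs. The absolute values there are positive semialgebraic functions of $s$, so they eventually exceed $s^{-L}$ for some $L\in\mathbb N$. Hence $s^{L+1}P_i(\cdot,s)$ takes every value in $[-s,s]$ on that interval. Let $\pi$ be $\ell$ followed by

$$y\mapsto\big(y_\nu^{L+1}P_1(y_1,y_\nu),\dots,y_\nu^{L+1}P_{\nu-1}(y_{\nu-1},y_\nu),\,y_\nu\big).\qquad ♠$$

**Theorem 11.** *Let $X_0$ be closed and semialgebraic, with dimension $\nu\ge3$ at infinity. There is a constant $C$, depending only on $X_0$, with the following property. If*

$$d\ge C(w+1)(p+1)^{1/\nu}\tag{4}$$

*and $\hat x\in X_0$, then every scheme of width $w$ with $p$ states loses some $f\in\mathcal P_d$ such that*

$$f(\hat x)=0,\qquad f(x)\ge\|x-\hat x\|^2\quad\text{for all }x\in\mathbb R^n.$$

**Proof:** Let $\mathcal Q_j$ be the space of polynomials of degree at most $j$ in $(\omega,\tau)\in\mathbb R^{\nu-1}\times\mathbb R$. Take the least $l\ge0$ with $\dim\mathcal Q_l=\binom{l+\nu}{\nu}>2p$, and put $e:=2l+1$. Then $e=O((p+1)^{1/\nu})$.

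For a pair $G\in\mathcal Q_e^2$, the formula

$$\widetilde G\big((\omega,1)/\tau\big)=\tau^{-e}G(\omega,\tau)$$

defines a polynomial map $\widetilde G:\mathbb R^\nu\to\mathbb R^2$ of degree at most $e$. With $H(z):=H_w(z_1,z_2,1)$ and $\pi$ from Lemma 10, put

$$f_G(x):=\|x-\hat x\|^4H\big(\widetilde G(\pi(x))\big)+\|x-\hat x\|^2.$$

Its degree is at most $4+(2w+8)e\deg\pi$. This is at most $d$ under (4), for a suitable $C$.

*Choice of the box.* Let $\chi$ be a polynomial of degree $e$ whose roots form a set $Z$ of $e$ distinct points in $(-1,1)$. Put $G^0:=(\chi(\omega_1),\chi(\omega_2))$, which uses $\nu\ge3$.

For $\zeta\in Z^{\nu-1}$, freeze $\omega_i=\zeta_i$ for $i\ge3$. The implicit function theorem gives an analytic solution $\omega_\zeta(G,\tau,b)$ of

$$G(\omega,\tau)=b$$

for $(G,\tau,b)$ near $(G^0,0,0)$. It has values in $(-1,1)^{\nu-1}$ and satisfies $\omega_\zeta(G^0,\tau,0)=\zeta$.

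Let $\mathcal J_G$ send $\phi\in\mathcal Q_l$ to the Taylor coefficients at $0$, of orders at most $l$, of all the functions

$$\tau\mapsto\phi(\omega_\zeta(G,\tau,0),\tau),\qquad\zeta\in Z^{\nu-1}.$$

If $\mathcal J_{G^0}\phi=0$, then $\phi(\zeta,\cdot)=0$ for all $\zeta$. Since $|Z|>l$, this gives $\phi=0$. By continuity, $\mathcal J_G$ is injective for all $G$ in a small open box $\Omega$ about $G^0$.

*Choice of a direction.* We claim that $f_G$ is lost for almost every $G\in\Omega$. Otherwise, take $S$, $\beta$ and $W$ from Lemma 5, and fix $G\in S$. Requiring both $(\phi,0)$ and $(0,\phi)$ to be tangent to $S$ at $G$ imposes at most $2p$ linear conditions. Some nonzero $\phi\in\mathcal Q_l$ satisfies them. Hence there is an analytic map from a ball about $0\in\mathbb R^2$ into $S$ of the form

$$G_z=G+z\phi+O(\|z\|^2).\tag{5}$$

Pull $W$ back by this map. As $\mathcal J_G$ is injective, we may assume that $\phi$ was scaled so that, for some $\zeta$ and some $j\le l$,

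$$\phi(\omega_\zeta(G,\tau,0),\tau)=\tau^j+O(\tau^{j+1}).\tag{6}$$

*The limit.* Let $a\in\mathbb R^2$ and $s>0$. For small $\tau>0$, put

$$\omega:=\omega_\zeta(G,\tau,\tau^ea),\qquad\varepsilon:=s\tau^{e-j}.$$

Choose $x_\tau\in X_0$ with $\pi(x_\tau)=(\omega,1)/\tau$. Then $\|x_\tau\|\to\infty$ as $\tau\downarrow0$.

Since $e>j$, equation (6) gives $\phi(\omega,\tau)=\tau^j+O(\tau^{j+1})$. For each fixed $z$, equation (5) now yields

$$
\begin{aligned}
\widetilde G_{\varepsilon z}(\pi(x_\tau))
&=\tau^{-e}\big[\tau^ea+\varepsilon z\,\phi(\omega,\tau)+O(\varepsilon^2)\big]\\
&=a+sz+O(\tau)+O(\tau^{e-2j}).
\end{aligned}
$$

The last error, which comes from the curvature of $S$, tends to zero because $e>2l\ge2j$. Consequently

$$\frac{f_{G_{\varepsilon z}}(x_\tau)+\beta(G_{\varepsilon z})}{\|x_\tau-\hat x\|^4}\longrightarrow H(a+sz).$$

By (2), this contradicts Proposition 7. ♠

With Proposition 4, the theorem gives the order $\Theta(d^\nu)$ for every fixed width.

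**Remark 12.** The lost objective satisfies the hypotheses of [4, Corollary 24], with constraint function $\operatorname{dist}(\cdot,X_0)$ and the absolute value as augmenting function. The augmented Lagrangians of [4] thus have zero duality gap for it. What fails is the conic certification of their dual values.

The condition $\nu\ge3$ cannot be dropped. For every nonnegative polynomial $g$ on $\mathbb R^2$, some $(1+\|x\|^2)^kg$ is a sum of squares [18], so the plane needs no states.

For $n\ge3$ and large $d$, the next result extends the absence of finite sets of denominators [15] to families with many parameters.

**Corollary 13.** *Let $\mathcal D$ be a countable union of semialgebraic sets of nonzero polynomials on $\mathbb R^n$, each of bounded degree and of dimension at most $p$. Suppose that for every nonnegative $f\in\mathcal P_d$ there is $q\in\mathcal D$ such that $q^2f$ is a sum of squares.*

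*(i) If $n\ge3$, then $p+1\ge c_nd^n$, where $c_n>0$ depends only on $n$.*

*(ii) If $d\ge4$ is even, then $p\ge\lfloor n/(6d)\rfloor^{d-2}$.*

**Proof:** Split the given sets into cells, each parametrized semialgebraically by a subset of $\mathbb R^p$. For fixed $q\ne0$, the condition that $q^2(f-\gamma)$ be a sum of squares defines a dual of width zero and tolerance zero on $\mathbb R^n$. The resulting scheme loses no nonnegative objective. Apply Theorems 11 and 9. ♠

### 4.1 When the dual value must be attained

On a compact semialgebraic set, Proposition 4 gives convergence without states. Attainment of the primal value behaves differently.

**Theorem 14.** *Let $X_0$ be closed and semialgebraic, possibly compact, of dimension $\mu\ge3$. There is $C=C(X_0)$ with the following property. If $d\ge C(w+1)(p+1)^{1/\mu}$, then for every scheme of width $w$ with $p$ states and zero tolerances, there is $f\in\mathcal P_d$ with $\min_{X_0}f=0$ such that no dual contains a triple $(f,0,\lambda)$.*

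**Proof:** Choose an affine map $\pi$ with $\pi(X_0)\supset[-1,1]^\mu$. Let $\mathcal Q_j$ now consist of polynomials in $y\in\mathbb R^\mu$. Take the least $l$ with $\dim\mathcal Q_l>3p$, put $e:=l+1$, and choose $\chi$ and $Z$ as before.

For $G\in\mathcal Q_e^3$ near $(\chi(y_1),\chi(y_2),\chi(y_3))$, put $f_G:=H_w\circ G\circ\pi$. Its degree is at most $(2w+8)e\le d$, for a suitable $C$. For $\zeta\in Z^\mu$, solve $G(y)=b$ analytically by $y_\zeta(G,b)$ near $\zeta$, freezing $y_i=\zeta_i$ for $i\ge4$. In particular, $\min_{X_0}f_G=0$. For $G$ in a small box, evaluation at the points $y_\zeta(G,0)$ is injective on $\mathcal Q_l$.

If the conclusion fails, Lemma 5 applies with $\beta=0$. Fix $G\in S$. Since $\dim\mathcal Q_l>3p$, we obtain a map (5) with $z\in\mathbb R^3$ and $\phi\ne0$. We can arrange that $\phi(y_\zeta(G,0))=1$ for some $\zeta$.

Given $a\in\mathbb R^3$ and $s>0$, choose $x_\varepsilon\in X_0$ with $\pi(x_\varepsilon)=y_\zeta(G,\varepsilon a/s)$. Then

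$$G_{\varepsilon z}(\pi(x_\varepsilon))=(\varepsilon/s)(a+sz)+O(\varepsilon^2).$$

By homogeneity, $(s/\varepsilon)^{2w+8}f_{G_{\varepsilon z}}(x_\varepsilon)\to H_w(a+sz)$. This contradicts Proposition 7. ♠

The resulting order $d^\mu$ is sharp, by Proposition 4 with $R<0$.

### 4.2 When the variables are integer

With unbounded integer variables, even storing the objective can be insufficient.

**Proposition 15.** *Let $X_0=\mathbb Z^2$ and $d=4$. Consider a scheme whose duals at step $k$ have tolerance $r_k$, where $r_k\to0$. Its width and number of states may grow with $k$. Then $\limsup_kM_{D_k}(f)<M_P(f)$ for some $f\in\mathcal P_4$.*

**Proof:** Put

$$f_\xi(x):=(1+x_2^2)\big(x_1-\xi x_2-\tfrac12\big)^2,\qquad B:=\{\xi\in\mathbb R:M_P(f_\xi)>0\}.$$

The set $B$ contains every badly approximable $\xi$. Indeed, for such $\xi$ there is $c>0$ with $|2x_2\xi-(2x_1-1)|\ge c/|x_2|$ whenever $x_2\ne0$, and $f_\xi\ge1/4$ when $x_2=0$. Thus $B$ is uncountable. It has no interior, since it excludes every fraction with odd numerator and even denominator.

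By (1), the tame set $B_k:=\{\xi:M_{D_k}(f_\xi)>r_k\}$ is contained in $B$, and hence is finite. Any $\xi\in B\setminus\bigcup_kB_k$ gives the required objective. ♠

## 5 Conclusions

For the conic duals considered here, asymptotic duality in polynomial optimization requires a dynamic update to carry, up to a constant factor, as many numbers as the objective has coefficients at infinity. We proved this on the orthant in every fixed degree from four, for width at most three. We also proved it in growing degree, for every fixed width, on each closed semialgebraic set of dimension at least three at infinity.

The bounds also apply to methods that accumulate information: apply them to the steps at which the number of stored values is still below the threshold. For example, a method of width at most three that stores $O(n)$ numbers per iteration needs $\Omega(n^3)$ iterations, in the worst case, to obtain its first finite bound for quartics on the orthant.

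The results do not exclude methods that store the objective or large Gram matrices, or that abandon (1). The lost objectives are special, so nothing is claimed about generic objectives. For unconstrained problems of fixed even degree $d\ge4$, the number of states needed lies between the orders $n^{d-2}$ and $n^d$, and we leave its exact order open.
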